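# A Short Proof of the Round-Robin Guarantee for Fair Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Ghalme, Krishnan and Jain introduced $\tau$-ratio fairness and a round-robin algorithm that enforces it. Their main theorem says that, for two clusters, the algorithm costs at most twice the optimal fair assignment plus an additive constant. We prove this theorem from one inequality about a single round, which depends only on whether two balls intersect. The proof works for every fairness vector $\tau$ and gives an additive term that is attained exactly. An extension recovers the factor $2^{k-1}$ for $k$ clusters and improves it for $k\ge4$. We also show that the factor $2$, claimed for three clusters and conjectured for all $k$, fails whenever $k\ge3$.

## 1 Introduction

When the points being clustered are people, the composition of each cluster matters along with its compactness. Consider a town that assigns children to its schools. It wants journeys to be short, and it also wants every school to receive a prescribed share of each demographic group. Gupta et al. (2023) call the second requirement *$\tau$-ratio fairness*. Their algorithm $\mathrm{FRAC}_{OE}$ meets it one group at a time, by letting the schools take turns admitting the nearest child who has no place yet.

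The outcome is clearly fair, so the work lies in bounding its cost. The main theorem of Gupta et al. (Theorem 7; we use the numbering of the arXiv version) gives a factor $2$, up to an instance-dependent additive constant, for two centers and equal shares. Theirs is the only earlier proof we know. It classifies rounds as good, 1-bad or 2-bad by comparison with an optimal assignment, and pairs misplaced points through a counting lemma. It then bounds the two kinds of bad rounds by separate chains of inequalities, with a parity correction for each. We show that none of these steps is needed.

### 1.1 Our Contribution

**Conceptual contribution.** There are two obvious lower bounds on the cost of a fair assignment. In the first, $V$, every point chooses its nearest center and the quotas are ignored. In the second, $N$, every center fills its quota with its nearest points and conflicts are ignored. We show that round robin with two centers costs at most $N+V$, plus one distance per group. The argument never examines an optimal assignment.

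**Theoretical contributions.** Theorem 2 is the main theorem of Gupta et al., extended to every $\tau$ and with a smaller additive term. Its proof uses only the triangle inequality and the two lower bounds above.

The remaining results are supplements, and Theorem 2 does not depend on them. Corollary 3 improves the two-cluster factor against the optimal fair *clustering* from $2(\alpha+2)$ to $2(\alpha+1)$, where $\alpha$ is the factor of the underlying unconstrained algorithm. Theorem 4 treats any number of clusters. Section 5.3 shows that Theorem 2 is tight and gives counterexamples to the three-cluster claims of Gupta et al.

## 2 Related Work

**Fair clustering:** Chierichetti et al. (2017) initiated the study of clusterings in which protected groups are balanced. Bera et al. (2019) compute centers without constraints and then solve a fair assignment problem by linear programming. Gupta et al. (2023) replace the linear program with round robin. Corollary 3 uses the device of Bera et al. that moves each optimal center to the nearest computed one.

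**Metric matching:** When each of $n$ agents picks once, greedy matching has ratio $2^n-1$ (Kalyanasundaram and Pruhs, 1993; see also Caragiannis et al., 2016). The doubling recurrence in Section 5.2 and the instances in Propositions 7 and 8 adapt ideas from that analysis. Charikar et al. (2026) study probabilistic serial, a continuous counterpart of round robin, with $n$ agents and $n$ items. They observe that the classical instance gives a linear lower bound for it, and they prove that its worst-case ratio is $\Theta((10/9)^{n/2})$. Proposition 8 is a discrete version of their observation.

The closest precedent for our main step is the RepMatch mechanism of Anari et al. (2023). It also uses the fact that two agents either have disjoint sets of favorite items or are close to each other. There the dichotomy drives a merging algorithm, while here it bounds one round of a given algorithm.

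**Fair division:** Charging a pick to a point picked just after it is the standard way to show that round robin is envy-free up to one item (see Caragiannis et al., 2019). We use this shift when summing over rounds.

## 3 Preliminaries

Let $X$ be a finite collection of points in a metric space with distance $d$. Points may share a location. A protected attribute partitions $X$ into nonempty groups $X_1,\dots,X_m$. Let $C=(c_1,\dots,c_k)$ be the centers, let $d(x,C)=\min_j d(x,c_j)$, and let $\Delta$ be the diameter of $X\cup C$.

**Definition 1 (Objective cost).** An assignment $\phi:X\to[k]$ costs $\sum_{x\in X}d(x,c_{\phi(x)})$.

Gupta et al. define an $L_p$ cost for every $p$, but their proof of the main theorem concerns this sum of distances, the case $p=1$. So does ours. The statement is false for unrestricted $p$ (Section 5.3).

**Definition 2 ($\tau$-ratio fairness).** Let $0\le\tau_\ell\le1/k$ and $T_\ell=\lfloor\tau_\ell|X_\ell|\rfloor$ for $\ell\in[m]$. An assignment is *fair* if every center receives at least $T_\ell$ points of $X_\ell$, for every $\ell$.

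We write $\mathrm{OPT}_{assign}$ for the least cost of a fair assignment to $C$, and $\mathrm{OPT}_{clust}$ for the least cost when the centers may also be chosen.

Let $\delta^\ell_j(t)$ be the distance from $c_j$ to its $t$-th nearest point in $X_\ell$, and put

$$
V=\sum_{x\in X}d(x,C),\qquad
N=\sum_{\ell=1}^m\sum_{j=1}^k\sum_{t=1}^{T_\ell}\delta_j^\ell(t),\qquad
R=\sum_{\ell=1}^m\max_{x\in X_\ell}d(x,C).
$$

**Lemma 1.** $V\le\mathrm{OPT}_{assign}$ *and* $N\le\mathrm{OPT}_{assign}$.

*Proof.* In a fair assignment, each point $x$ costs at least $d(x,C)$. Also, each center receives at least $T_\ell$ points of $X_\ell$, and these cost at least as much as its $T_\ell$ nearest ones. ∎

## 4 The Round-Robin Algorithm ($\mathrm{FRAC}_{OE}$)

The algorithm of Gupta et al. obtains $C$ from an unconstrained ("vanilla") clustering algorithm. If the nearest-center assignment is fair, it is returned. Otherwise each group $X_\ell$ is processed as follows, where a point is *free* until it is picked.

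1. In each of $T_\ell$ rounds, the centers $c_1,\dots,c_k$ in turn pick a nearest free point of $X_\ell$.
2. Every point of $X_\ell$ that is still free goes to its nearest center.

Finally, each center is replaced by a best center for its cluster, which cannot increase the cost.

We write $\mathrm{RR}$ for the cost of steps 1 and 2 over all groups, measured against $C$. An early return costs $V$ and satisfies all the upper bounds below, so we need not consider it further. These bounds hold for every order of the centers and every way of breaking ties.

## 5 Theoretical Results

### 5.1 Guarantees for two clusters

**Theorem 2.** *Let $k=2$. For every $\tau$, the round-robin assignment is fair and*

$$
\mathrm{RR}\;\le\;N+V+R\;\le\;2\,\mathrm{OPT}_{assign}+R .
$$

*Proof.* **Fairness:** Each center picks $T_\ell$ points of $X_\ell$ in step 1.

**Cost:** Fix a group and drop the index $\ell$. Let $x_1,\dots,x_{2T}$ be its points in the order picked, so that round $t$ costs $A_t=d(x_{2t-1},c_1)+d(x_{2t},c_2)$. We claim that

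$$
A_t\;\le\;\delta_1(t)+\delta_2(t)+2\,d(x_i,C)\qquad\text{whenever } 2t\le i\le 2T. \tag{1}
$$

Let the ball $B_j$ consist of the points of the group within distance $\delta_j(t)$ of $c_j$. It contains at least $t$ points.

*If $B_1$ and $B_2$ are disjoint,* neither center picks outside its own ball in the first $t$ rounds. Indeed, the first to do so would have had to empty its ball alone, in at most $t-1$ picks. Hence $A_t\le\delta_1(t)+\delta_2(t)$.

*If they intersect,* then $d(c_1,c_2)\le\delta_1(t)+\delta_2(t)$. Both centers could have picked $x_i$ in round $t$, so

$$
A_t\le d(x_i,c_1)+d(x_i,c_2)\le d(c_1,c_2)+2\,d(x_i,C).
$$

This proves (1).

For $t<T$, average (1) over $i=2t$ and $i=2t+1$. For $t=T$, take $i=2T$. Summing gives

$$
\sum_{t=1}^TA_t\;\le\;\sum_{t=1}^T\bigl(\delta_1(t)+\delta_2(t)\bigr)+\sum_{i=2}^{2T}d(x_i,C)+d(x_{2T},C).
$$

(If $T=0$, there are no rounds to bound.) Each point $x$ assigned in step 2 costs $d(x,C)$. Adding these costs and summing over the groups gives $\mathrm{RR}\le N+V+R$. Lemma 1 completes the proof. ∎

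Taking every $\tau_\ell=1/2$ gives the main theorem of Gupta et al., for groups of even or odd size. Their proof also treats one group at a time, and its additive term is $\beta=2\Delta$. Ours is at most $\Delta$ per group. Proposition 7 shows that a term for each group cannot be avoided.

**Corollary 3.** *Let $k=2$, and suppose the vanilla algorithm is $\alpha$-approximate. Then the output of $\mathrm{FRAC}_{OE}$ costs at most $2(\alpha+1)\,\mathrm{OPT}_{clust}+R$.*

*Proof.* We have $V\le\alpha\,\mathrm{OPT}_{clust}$. Take an optimal fair clustering and move each of its centers $c^*$ to a nearest center in $C$. A point $x$ served by $c^*$ now costs at most

$$
d(x,c^*)+d(c^*,C)\le2\,d(x,c^*)+d(x,C).
$$

The new total is therefore at most $2\,\mathrm{OPT}_{clust}+V$.

If the two centers move to different members of $C$, we have a fair assignment to $C$. Then $N\le2\,\mathrm{OPT}_{clust}+V$ by Lemma 1, and Theorem 2 gives the result. Otherwise a single center serves all of $X$ at cost at most $2\,\mathrm{OPT}_{clust}+V$. That center is a candidate for both clusters in the final recomputation, so the output costs no more. ∎

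### 5.2 Guarantees for general $k$

Theorem 10 of Gupta et al. states a factor $2^{k-1}$ when every $\tau_\ell=1/k$. The ball argument, together with one counting step, gives the following.

**Theorem 4.** *For every $k\ge2$ and every $\tau$, the round-robin assignment is fair and*

$$
\mathrm{RR}\le\gamma_k\,\mathrm{OPT}_{assign}+km\Delta,\qquad\text{where }\ \gamma_k=1+\sum_{s=2}^k\frac{2^s-2}{s}\le2^{k-1}.
$$

Thus $\gamma_2=2$, $\gamma_3=4$, $\gamma_4=7.5$, and $\gamma_k=O(2^k/k)$.

*Proof.* Fairness holds as before. The bound on $\gamma_k$ follows from $(2^s-2)/s\le2^{s-2}$.

Fix a group and a round $t<T$. As above, let $A_t$ be the cost of the round and $B_j$ the ball of radius $\delta_j=\delta_j(t)$ about $c_j$. Let $r_j$ be the distance from $c_j$ to the nearest point of the group that is free after round $t$. Every pick made so far by $c_j$ costs at most $r_j$, and $r_i\le d(c_i,c_j)+r_j$ for all $i,j$. Consequently,

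$$
r_i\le d(c_i,x)+2r_j\qquad\text{if $c_j$ picked $x$ in the first $t$ rounds.}\tag{2}
$$

For this round only, renumber the centers so that $r_1\le\dots\le r_k$.

**Claim 5.** $A_t\le\sum_{j=1}^k\delta_j+2(r_1+\dots+r_{k-1})$.

*Proof.* It suffices to show that $c_k$ pays at most $\sum_j\delta_j+r_1+\dots+r_{k-1}$. Say that a center *strays* if it picks outside its ball in the first $t$ rounds. Call it *isolated* if its ball meets no other ball. If $c_k$ does not stray, it pays at most $\delta_k$. Otherwise we follow a walk that starts at $c_k$.

Suppose the current center $c_i$ strays and is isolated. Before it first strayed, another center $c_j$ picked a point of $B_i$. That point is outside $B_j$, so $c_j$ strayed earlier than $c_i$. By (2), $r_i-r_j\le\delta_i+r_j$. Move to $c_j$.

The times of first straying decrease, so the walk visits distinct centers and reaches a center $c_i$ that is not isolated. Take one last step to another center $c_j$ whose ball meets $B_i$. This center is new, because all centers visited before $c_i$ were isolated. For this step, $r_i\le\delta_i+\delta_j+r_j$.

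Adding the inequalities along the walk gives $r_k\le\sum_j\delta_j+r_1+\dots+r_{k-1}$, and $c_k$ pays at most $r_k$. ∎

Put $r_0=0$ and $e_s=r_{k-s+1}-2r_{k-s}$ for $2\le s\le k$. Let $q_1\ge q_2\ge\cdots$ be the costs of the points of the group in a fixed optimal fair assignment.

**Claim 6.** $e_s\le q_{s(T-t)}$ *for* $2\le s<k$.

*Proof.* The optimum assigns at least $sT$ points of the group to $c_{k-s+1},\dots,c_k$. These centers have made $st$ picks, so at least $s(T-t)$ of those points were picked by none of them. Let $x$ be such a point and $c_i$ its optimal center. If $x$ is free, then $d(x,c_i)\ge r_i\ge e_s$. Otherwise some $c_j$ with $j\le k-s$ picked it, and (2) gives $d(x,c_i)\ge r_i-2r_j\ge e_s$. ∎

Comparing coefficients shows that $2(r_1+\dots+r_{k-1})=\sum_{s=2}^k(2^s-2)e_s$. Substitute this into Claim 5 and sum over $t<T$.

- For $s<k$, Claim 6 bounds the sum of the $e_s$ by $q_s+q_{2s}+\cdots\le\frac1s\sum_iq_i$.
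- For $s=k$, the value $e_k=r_1$ is at most the average of $d(x,C)$ over the $k$ points picked in round $t+1$. So the $e_k$ sum to at most $\frac1k\sum_{x\text{ picked}}d(x,C)$.

The last round costs at most $k\Delta$. Each unpicked point costs $d(x,C)\le\frac{2^k-2}{k}\,d(x,C)$. Summing over the groups gives

$$
\mathrm{RR}\le N+\frac{2^k-2}{k}\,V+\sum_{s=2}^{k-1}\frac{2^s-2}{s}\,\mathrm{OPT}_{assign}+km\Delta,
$$

and Lemma 1 completes the proof. ∎

### 5.3 Tightness

All instances below lie on the real line and have $\tau_\ell=1/k$. We choose how ties are broken, but an arbitrarily small perturbation forces the same choices. In some instances the nearest-center assignment is already fair. To prevent an early return there, add one more group of $k$ points at $0$. This changes the costs by amounts independent of $T$ and $m$.

**Proposition 7.** *For $k=2$ and every $m$, there are instances with $\Delta=2$, $R=m$ and arbitrarily large $\mathrm{OPT}_{assign}$ on which $\mathrm{RR}=2\,\mathrm{OPT}_{assign}+R$.*

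*Proof.* Let $c_1=1$ and $c_2=2$, and let $T$ be odd. Each group has $T$ points at $0$ and $T$ points at $2$, so $\mathrm{OPT}_{assign}=mT$ and $R=m$. Break ties to the right. In each group, $c_1$ pays $T$, while $c_2$ picks $(T+1)/2$ points at $0$ and pays $T+1$. ∎

**Proposition 8.** *For every $k\ge2$, there are instances of fixed diameter and arbitrarily large $\mathrm{OPT}_{assign}$ on which $\mathrm{RR}=k\,\mathrm{OPT}_{assign}$.*

*Proof.* Let $c_j=2^{j-1}$, and let $T$ be a multiple of $2^{k-1}$. Take one group, with a pile of $T$ points at each of $0,2,4,\dots,2^{k-1}$. Then $\mathrm{OPT}_{assign}=T$. Break ties to the right.

We show by induction on $j\in[k]$ that, when $T/2^{j-1}$ rounds remain, the piles at $c_2,\dots,c_j$ are empty and those at $c_{j+1},\dots,c_k$ hold $T/2^{j-1}$ points each. This is true for $j=1$. Suppose it holds for some $j<k$. The pile at $0$ then holds the other $jT/2^{j-1}$ free points. During the next $T/2^j$ rounds, $c_1,\dots,c_{j-1}$ pick at $0$, the centers $c_j$ and $c_{j+1}$ together empty the pile at $c_{j+1}$, and later centers pick from their own piles. This gives the statement for $j+1$.

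It follows that $c_j$ pays $2^{j-1}$ in each of the last $T/2^{j-1}$ rounds and nothing earlier. Every center therefore pays $T$. ∎

For $k=3$, this contradicts the factor $2$ for arbitrary centers in Theorem 11 of Gupta et al., even with an additive multiple of the diameter. It also refutes their Conjecture 13. Their three-cluster bound of $2(\alpha+2)\,\mathrm{OPT}_{clust}$ (Theorem 17) fails as well.

**Proposition 9.** *For $k=3$, there are instances with $\Delta=2$ and $\mathrm{OPT}_{clust}\le1$ on which the output of $\mathrm{FRAC}_{OE}$ has arbitrarily large cost, for any $\alpha$-approximate vanilla algorithm.*

*Proof.* Let $T$ be even. Take one group with $2T$ points at $0$, with $T-1$ points at $1$, and with one point at $2$. The centers $0,0,1$ admit a fair assignment of cost $1$. The unconstrained optimum is $0$, so the vanilla algorithm must return the centers $0,1,2$.

The centers at $1$ and $2$ share the positive points in the first $T/2$ rounds, and then each picks $T/2$ points at $0$. Each of these two clusters costs at least $T/2$, wherever its center is placed. ∎

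Here the computed center at $2$ is nearest to no optimal center. Lemma 1 of Gupta et al. overlooks this possibility. For two clusters, the last case in the proof of Corollary 3 handles it.

**Remark (other norms).** Take centers $0$ and $2$, with $T$ points at $1$ and $T$ points at $3$, where $T$ is even. Break ties to the left. The fourth powers of the round-robin distances sum to $\frac T2(1+1)+\frac T2(81+1)=42T$, against an optimum of $2T$. Since $21^{1/4}>2$ and $T$ is arbitrary, the two-cluster factor $2$ does not hold for the $L_4$ cost.

## 6 Discussion

For two centers, inequality (1) accounts for the whole guarantee. While the centers want different points, each gets its nearest ones, and $N$ pays for them. Once they want a common point, $N$ pays for the distance between the centers and $V$ pays for the rest.

For $k\ge3$, the best factor against the optimal fair assignment lies between $k$ and $\gamma_k$. In particular, it lies between $3$ and $4$ for three clusters. The results of Charikar et al. (2026) suggest exponential growth with a base much smaller than $2$. We have not determined this factor, nor the best factor for the $k$-means objective.
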